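\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defi}[teo]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\LARGE\bf On the optimal accuracy of robust population inversion with a single real control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how accurately one real control can invert a two-level system whose resonance frequency is known and whose coupling strength is only known to lie in $[a,b]$. Combining the rotating wave and adiabatic approximations, Augier, Boscain and Sigalotti obtained an error $O(\epsilon^{\min(1,\alpha-1)})$, for $\alpha>1$, with an amplitude of order $\epsilon^\alpha$ and a duration $\epsilon^{-\alpha-1}$. We prove that, for $\alpha\ge2$, the least error among all controls of this duration bounded by $\epsilon^\alpha$ is $\exp(-(2\gamma/\pi+o(1))/\epsilon)$, where $\gamma=\gamma(a,b)>a$ is given by elliptic integrals. For every $\alpha>0$ the lower bound still holds, and a chirped pulse attains the rate $2a/\pi$, which is optimal among families of controls that do not depend on $b$. Up to an arbitrarily small loss, this last rate persists at sufficiently small fixed amplitude.
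\end{abstract}

\section{INTRODUCTION}

A basic task in quantum control is to exchange the two energy levels of the system
\begin{equation}\label{system}
i\frac{d\psi}{dt}=\begin{pmatrix}E&\delta u\\ \delta u&-E\end{pmatrix}\psi,\qquad \psi\in\C^2,
\end{equation}
where $E>0$ is known, $u:[0,T]\to\R$ is the control, and $\delta$ is an unknown element of an interval $[a,b]$ with $0<a<b$. This is an ensemble control problem in the sense of \cite{LK,BCR}. Augier, Boscain and Sigalotti \cite{ABS} solved it by justifying the cascade of the rotating wave approximation (RWA) and the adiabatic approximation. Their pulse has an amplitude of order $\epsilon^\alpha$, with $\alpha>1$, and a duration $T=\epsilon^{-\alpha-1}$. Its error is $O(\epsilon^{\min(1,\alpha-1)})$, which gives $O(T^{-1/3})$ for the best choice $\alpha=2$. The method was extended to more levels in \cite{ABS2,LBS}. In \cite{RABS} the error was reduced to $O(T^{-1+\kappa})$ for every $\kappa>0$, with a dispersion of $E$ also allowed.

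More is known when the RWA is taken as exact, so that the control is complex. Optimal pulses with a prescribed low order of robustness are computed in \cite{VAGS}. For sequences of rotations of equal angle, the achievable transition amplitudes are characterized in \cite{LYC,GSLW}. Chebyshev polynomials give such sequences with an exponentially small error, and these are optimal when only a lower bound on the transition probability of one rotation is known \cite{YLC}. These constructions require exact rotations about equatorial axes. With a bounded real control, the terms neglected by the RWA perturb each rotation by a power of the amplitude, which is far larger than the accuracy we seek.

The purpose of this article is to find how far the estimate of \cite{ABS} can be improved, over all controls with the same amplitude and duration. We define a constant $\gamma=\gamma(a,b)$ and prove that the error of every control is at least $e^{-\gamma\|u\|_1}$. Under the constraint $|u|\le M$, we prove that it is at least $\exp(-(2\gamma/\pi+o(1))MT)$ as $M\to0$ and $MT\to\infty$. The factor $2/\pi$ is the efficiency of a resonant square wave, familiar from the time-optimal control of a single spin \cite{BM}. The first exponent is sharp. The second is sharp when $T=O(M^{-3/2})$, which corresponds to $\alpha\ge2$. To show this we cancel the effect of the counter-rotating terms to order $m$ in $\delta$ within $O(m^2)$ periods of the drift.

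We then construct a chirped pulse which needs no relation between the two time scales. For small $M$, its rate is arbitrarily close to $2a/\pi$. Since $\gamma\to a$ as $b\to\infty$, this pulse is asymptotically optimal for wide ensembles. For a fixed $b$, we do not determine the exact rate when $0<\alpha<2$ or when $M$ is fixed. We make no claim of robustness with respect to $E$.

\section{NOTATIONS}

We write $\sigma_x,\sigma_y,\sigma_z$ for the Pauli matrices and set $Z(\phi)=e^{-i\phi\sigma_z}$. The canonical basis of $\C^2$ is $(e_1,e_2)$, the entries of a matrix $V$ are $V_{jk}$, and $\|V\|$ is its operator norm. We set $\sinc z=(\sin z)/z$. Square roots are principal unless their sign is irrelevant. The letter $C$ stands for positive constants, which may change from line to line and may depend on $a$, $b$ and the parameters declared fixed.

\section{GENERAL FRAMEWORK AND MAIN RESULTS}

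\subsection{Problem formulation}

\subsubsection{Inversion error}

A \emph{control} is a function $u\in L^\infty([0,T],\R)$, for some $T>0$. A change of time scale reduces \eqref{system} to the case $E=1$ and preserves both $\|u\|_1$ and $T\|u\|_\infty$. \emph{We assume from now on that $E=1$.} Let $\Psi_u(\delta)$ be the flow of \eqref{system} at time $T$, and set
\[
\err(u)=\max_{\delta\in[a,b]}|\Psi_u(\delta)_{11}|,\qquad
\Err(M,T)=\inf\{\err(u)\mid u\in L^\infty([0,T],[-M,M])\}.
\]
The error used in \cite{ABS}, namely $\max_\delta\min_\theta\|\Psi_u(\delta)e_1-e^{i\theta}e_2\|$, lies between $\err(u)$ and $\sqrt2\err(u)$.

\subsubsection{The rate}

For $c>b$ and $x>0$, define
\[
R_c(x)=x\left|\frac{c^2-x^2}{(a^2-x^2)(b^2-x^2)}\right|^{1/2}.
\]
\begin{defi}\label{rate}
Let $c>b$ and $\gamma=\gamma(a,b)$ be the numbers such that
\[
\gamma=\int_0^aR_c(x)\,dx=\int_b^cR_c(x)\,dx .
\]
\end{defi}
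Both integrals are elliptic in the variable $x^2$. We check in Lemma~\ref{ratelemma} that $c$ exists and is unique, and that
\begin{equation}\label{wide}
0<1-\frac{a^2}{\gamma^2}\le\frac{4a}{\pi\sqrt{b^2-a^2}}.
\end{equation}

\subsection{Main results}

\subsubsection{Lower bounds and their sharpness}

\begin{teo}\label{lower}
\begin{enumerate}[(i)]
\item Every control satisfies $\err(u)\ge e^{-\gamma\|u\|_1}$.
\item There exist $M_0,C>0$ such that, for every $M\in(0,M_0]$ and $T>0$,
\[
\Err(M,T)\ge\exp\Big(-\big(\gamma+CM^{1/3}\big)\Big(\frac2\pi MT+M\Big)\Big).
\]
\end{enumerate}
\end{teo}

\begin{teo}\label{sharp}
\begin{enumerate}[(i)]
\item For every $M>0$ and every small $\eta>0$ there exists a control with values in $\{0,\pm M\}$, of unrestricted duration, such that $\err(u)\le\eta$ and
\[
\|u\|_1\le\frac1\gamma\log\frac1\eta+C\log\log\frac1\eta .
\]
\item If $M\to0$ and $MT\to\infty$ while $M^3T^2$ remains bounded, then
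\[
\frac{\log\Err(M,T)}{MT}\longrightarrow-\frac{2\gamma}{\pi}.
\]
\end{enumerate}
\end{teo}

The next result holds for arbitrarily long times at fixed amplitude.

\begin{teo}\label{chirp}
For every $\kappa\in(0,1)$ there exist $M_0,C>0$ such that, for every $M\in(0,M_0]$ and $T>0$,
\[
\Err(M,T)\le C\exp\Big(-(1-\kappa)\frac{2a}{\pi}MT\Big).
\]
\end{teo}

In particular, for every fixed $M>0$, the least time needed for an error $\eta$ is of exact order $\log(1/\eta)$ as $\eta\to0$. This follows from Theorem~\ref{lower}(i), Theorem~\ref{chirp} and the monotonicity of $\Err$ in $M$.

\subsubsection{Application to the time scales of the cascade}

\begin{cor}\label{cascade}
Let $\alpha>0$, $M_\epsilon=\epsilon^\alpha$ and $T_\epsilon=\epsilon^{-\alpha-1}$.
\begin{enumerate}[(i)]
\item As $\epsilon\to0$, all the limit points of $\epsilon\log\Err(M_\epsilon,T_\epsilon)$ lie in $[-2\gamma/\pi,-2a/\pi]$. If $\alpha\ge2$, the limit exists and equals $-2\gamma/\pi$.
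\item Given $a>0$, there exist controls $u_\epsilon:[0,T_\epsilon]\to[-M_\epsilon,M_\epsilon]$ such that
\[
\limsup_{\epsilon\to0}\ \epsilon\log\max_{\delta\in[a,b]}|\Psi_{u_\epsilon}(\delta)_{11}|\le-\frac{2a}\pi\qquad\text{for every }b>a.
\]
No such family exists if $2a/\pi$ is replaced by a larger constant.
\end{enumerate}
\end{cor}

\section{APPROXIMATION RESULTS}

\subsection{Composite pulses}

We call a real odd polynomial $P$ \emph{admissible} if $|P|\le1$ on $[-1,1]$ and $P\ge1$ on $[1,\infty)$. Odd powers of admissible polynomials are admissible. We use without proof the following result of Low, Yoder and Chuang.

\begin{prop}[{\cite{LYC}, see also \cite[Theorems 3 and 4]{GSLW}}]\label{qsp}
Let $d$ be odd and let $P$ be admissible of degree at most $d$. There exist $\chi_0,\dots,\chi_d\in[-\pi,\pi]$ such that, for every $X\in SU(2)$ with $X_{11}\in\R$,
\[
\big(Z(\chi_d)XZ(\chi_{d-1})\cdots XZ(\chi_0)\big)_{11}=P(X_{11}).
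\]
\end{prop}

In \cite{GSLW} this is stated for $X=e^{i\vartheta\sigma_x}$, $\vartheta\in[0,\pi]$. Every $X$ as above is conjugate to such a matrix by a diagonal unitary matrix, so the two statements are equivalent.

\subsection{An extremal problem for entire functions}

\begin{lem}\label{ratelemma}
Exactly one $c>b$ satisfies Definition~\ref{rate}, and \eqref{wide} holds.
\end{lem}
\begin{proof}
Divide both integrals by $\sqrt{c^2-b^2}$ and use
$\frac{c^2-x^2}{c^2-b^2}=1+\frac{b^2-x^2}{c^2-b^2}$.
As $c$ runs over $(b,\infty)$, the first quotient decreases continuously from $+\infty$, and the second increases continuously from $0$ to $+\infty$. This gives existence and uniqueness.

Set $q^2=(c^2-a^2)/(b^2-a^2)$. Since $\int_0^ax(a^2-x^2)^{-1/2}dx=a$, the first integral gives $a<\gamma\le aq$. The second gives
\[
\gamma\ge\frac{1}{\sqrt{c^2-a^2}}\int_b^cx\sqrt{\frac{c^2-x^2}{x^2-b^2}}\,dx=\frac\pi4\sqrt{b^2-a^2}\;q\,(1-q^{-2}).
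\]
Hence $1-a^2/\gamma^2\le1-q^{-2}\le4a/(\pi\sqrt{b^2-a^2})$.
\end{proof}

Let $S=[a,b]\cup[c,\infty)$, let $\nu$ be the measure on $S$ with density $R_c/\pi$, and set
\[
U(z)=\int_S\log\Big|1-\frac{z^2}{x^2}\Big|\,d\nu(x),\qquad z\in\C.
\]
The density is bounded at infinity and has only inverse square root singularities. Therefore $\nu(I)\le C|I|^{1/2}$ for every interval $I$ of length at most $1$. Moreover, $U$ is continuous, even, harmonic outside $S\cup(-S)$, and $U(0)=0$.

\begin{lem}\label{potential}
We have $U=-\gamma$ on $[a,b]$ and $U=0$ on $[c,\infty)$. Moreover, $U(z)\le|\im z|$ for every $z$, and $U(z)\ge|\im z|-C/|z|$ for $|z|\ge2c$.
\end{lem}
\begin{proof}
The function $G(\xi)=\sqrt{c^2-\xi}\big/\big(\sqrt{a^2-\xi}\sqrt{b^2-\xi}\big)$ extends holomorphically to the complement of $\{x^2\mid x\in S\}$. Its boundary values on this set are $i|G|$ from above and $-i|G|$ from below, and it is $O(|\xi|^{-1/2})$ at infinity. Cauchy's formula gives $G(\xi)=2\int_S(x^2-\xi)^{-1}d\nu(x)$. Hence, in the upper half-plane, $U$ is the real part of a primitive of $-zG(z^2)$.

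On the positive axis it follows that $U'=-R_c$ on $(0,a)$, $U'=0$ in the interior of $S$, and $U'=R_c$ on $(b,c)$. This proves the first claim and shows that $U\le0$ on $\R$. Since $-zG(z^2)=-i+O(|z|^{-2})$ at infinity, $U(z)-\im z$ is bounded in the upper half-plane. It is thus the Poisson integral of $U|_\R$, which is nonpositive, bounded and supported in $[-c,c]$. Both inequalities follow.
\end{proof}

\begin{prop}\label{twoconstants}
Let $f$ be an even entire function with $|f|\le1$ on $\R$ and $|f(0)|=1$. Assume that $\log|f(z)|\le A(|\im z|+\beta)$ for $|z|=L$, where $A,\beta\ge0$ and $L\ge2c$. Then
\[
\max_{[a,b]}|f|\ge\exp\big(-A(\gamma+C\beta+C/L)\big),
\]
where $C$ depends only on $a$ and $b$.
\end{prop}
\begin{proof}
Set $\eta=\max_{[a,b]}|f|$. The function $\log|f|-AU$ is subharmonic in $\{|z|<L\}\setminus(S\cup(-S))$ and vanishes at $0$. By Lemma~\ref{potential}, it is at most $\log\eta+\gamma A$ on $\pm[a,b]$ and at most $A(\beta+C/L)$ on the rest of the boundary. If $\omega$ is the harmonic measure of $\pm[a,b]$ seen from $0$, then
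\[
0\le\omega\,(\log\eta+\gamma A)+A(\beta+C/L).
\]
Finally, $\omega$ is at least its value for $L=2c$, which is positive.
\end{proof}

For the converse we discretize $\nu$, a standard device in potential theory \cite{ST}, and use Levitan's periodization \cite{Ach}.

\begin{prop}\label{polynomial}
For every $A\ge2$ there exist $s>0$ and an admissible polynomial $P$ of degree $d$ such that
\[
ds\le A+C\log A\qquad\text{and}\qquad\max_{\delta\in[a,b]}|P(\cos s\delta)|<e^{-\gamma A}.
\]
\end{prop}
\begin{proof}
For $y>0$, let $x(y)$ be the least $x$ such that $A\nu([0,x])=y$. Define $F(z)=\prod_{j\ge1}(1-z^2/x(j)^2)$. Comparing a sum with an integral, we get $|F(z)|\le F(i|z|)\le e^{AU(i|z|)}\le e^{A|z|}$. Moreover, $0\le F\le1$ on $[0,a]$.

Fix $t\ge a$ and set $y_0=A\nu([0,t])$, $p=\lfloor y_0\rfloor$ and $\ell(y)=\log|1-t^2/x(y)^2|$. The function $\ell$ is nonincreasing on $(0,y_0]$ and nondecreasing on $(y_0,\infty)$. Hence
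\[
\log|F(t)|=\sum_{j\ge1}\ell(j)\le AU(t)-\int_p^{p+1}\ell(y)\,dy .
\]
For $|y-y_0|\le1$, the bound $\nu(I)\le C|I|^{1/2}$ gives
\[
e^{\ell(y)}\ge\frac{\min(1,|x(y)-t|)}{1+t}\ge\frac{|y-y_0|^2}{CA^2(1+t)}.
\]
Thus $|F(t)|\le CA^2(1+t)e^{AU(t)}$. On $[a,\infty)$ we have $\sup|\sinc|<1$ and $(1+t)|\sinc t|\le2$. We can therefore choose an integer $l\le C\log A$ such that $f=F\sinc^l$ satisfies $|f|\le\frac12e^{AU}$ on $[a,\infty)$. The function $f$ is even and of exponential type at most $A+l$. It satisfies $|f|\le1=f(0)$ on $\R$ and $|f|\le\frac12e^{-\gamma A}$ on $[a,b]$.

For $s\in(0,1]$, set
\[
f_s(t)=\sum_{j\in\Z}(-1)^jf(t+j\pi/s)\,\sinc^2(st+j\pi).
\]
Since $\sum_j\sinc^2(st+j\pi)=1$, we have $|f_s|\le1=f_s(0)$ on $\R$ and $|f_s(t)-f(t)|\le2(1-\sinc^2st)$. Fix $s$ so small that $|f_s|<e^{-\gamma A}$ on $[a,b]$. The function $f_s$ is real and even, and $f_s(t+\pi/s)=-f_s(t)$. Its Fourier coefficients are, up to a factor, values of the Fourier transform of $f(t)\sinc^2st$. By the Paley--Wiener theorem, $f_s(t)=\tilde P(\cos st)$ for a real odd polynomial $\tilde P$ with $s\deg\tilde P\le A+l+2s$.

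Since $\tilde P(1)=1$, we can write $\tilde P(x)=x\prod_j(1-w_j(1-x^2))$ with $w_j\in\C$. Define $P$ by replacing each $w_j$ by $\max(\re w_j,0)$. On $[-1,1]$ this does not increase the modulus of any factor. On $[1,\infty)$ each new factor is at least $1$. Hence $P$ has the required properties.
\end{proof}

\subsection{Bang-off controls}

For $\tau,\zeta\in\C$, define
\[
W(\tau,\zeta)=Z(-\tau/2)\,e^{-i\tau(\sigma_z+\zeta\sigma_x)}\,Z(-\tau/2).
\]
This matrix is symmetric and entire in $(\tau,\zeta)$. It satisfies
\begin{equation}\label{symm}
W(-\tau,\zeta)=W(\tau,\zeta)^{-1},\qquad W(\tau,-\zeta)=\sigma_zW(\tau,\zeta)\sigma_z,
\end{equation}
and, locally uniformly in $\tau$,
\begin{equation}\label{firstorder}
W(\tau,\zeta)=\Id-i\zeta\sin\tau\,\sigma_x+O(\zeta^2)\qquad\text{as }\zeta\to0.
\end{equation}

\begin{lem}\label{realize}
Fix $\tau_*\in(0,\pi/2)$. Given $M>0$, $\tau_1,\dots,\tau_n\in(0,\tau_*]$ and $\phi_0,\dots,\phi_n\in\R$, set
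\[
V(\delta)=Z(\phi_n)W(\tau_n,M\delta)\cdots Z(\phi_1)W(\tau_1,M\delta)Z(\phi_0).
\]
There exists a control $u$ with values in $\{0,\pm M\}$ and duration at most $\frac\pi2n+C\sum_j|\phi_j|$ such that $\|u\|_1=M\sum_j\tau_j$ and $|\Psi_u(\delta)_{11}|=|V(\delta)_{11}|$ for every $\delta\in\R$.
\end{lem}
\begin{proof}
Set $H_\pm=\sigma_z\pm M\delta\sigma_x$ and $\bar\tau_j=(\tau_j+\tau_{j+1})/2$. Up to diagonal unitary factors at both ends, $V$ is the product of the flows $e^{-i\tau_jH_+}$, separated by the matrices $Z(\phi_j-\bar\tau_j)$. If $t_j\ge0$ is congruent to $\phi_j-\bar\tau_j$ modulo $\pi/2$, then $Z(\phi_j-\bar\tau_j)$ is the free flow $Z(t_j)$ times a power of $i\sigma_z$. We move these powers to the left using $\sigma_zH_\pm\sigma_z=H_\mp$, which only changes the signs of some bangs.

Take $t_j=\pi/2+\phi_j-\bar\tau_j$ if $|\phi_j|\le\pi/2-\tau_*$, and $t_j\in[0,\pi/2)$ otherwise. In both cases the distance $t_j+\bar\tau_j$ between the centers of consecutive bangs is at most $\pi/2+C|\phi_j|$.
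\end{proof}

\subsection{Compensation of the counter-rotating terms}

Under the RWA, the matrix $W(\tau,\zeta)^n$ would have a real diagonal, as Proposition~\ref{qsp} requires. Small shifts of the switching times restore this property to high order. We use Markov's inequality on a grid as in \cite{EZ}.

\begin{prop}\label{block}
Fix $\tau\in(0,\pi/2)$. There exist $\lambda_0,C>0$ with the following property. If $m,n\ge1$ are integers and $\lambda=m^2/n\le\lambda_0$, then there exists $\phi\in\R^{n+1}$ with $|\phi|_1=\sum_j|\phi_j|\le C\lambda$ such that
\[
V_\phi(\zeta)=Z(\phi_n)W(\tau,\zeta)\cdots Z(\phi_1)W(\tau,\zeta)Z(\phi_0)
\]
satisfies $|\im V_\phi(\zeta)_{11}|\le(e^2n|\zeta|/m)^m$ for every $\zeta\in\R$.
\end{prop}
\begin{proof}
Set $g_\phi=\frac i2\tr(\sigma_zV_\phi)$. This is an even entire function of $\zeta$, equal to $-\im(V_\phi)_{11}$ on $\R$ and bounded by $e^{n\tau|\im\zeta|}$. By Schwarz's lemma on the disc $|\zeta|\le m/n$, it is enough to make $g_\phi$ vanish to order $m$ at $0$. For real $\zeta$ outside this disc the estimate is trivial.

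\emph{Step 1: diagonalization.} Write $W=p\,\Id-iq\sigma_x-ir\sigma_z$. By \eqref{symm} and \eqref{firstorder}, $q=\zeta\sin\tau+O(\zeta^3)$ is odd and $r=O(\zeta^2)$ is even. Hence $\beta=\arctan(r/q)$ and $k=\arcsin(q/\cos\beta)$ are odd real analytic functions near $\zeta=0$, and
\[
W=e^{i\beta\sigma_y/2}\,e^{-ik\sigma_x}\,e^{-i\beta\sigma_y/2}.
\]
We take $k$ as a local coordinate. Write $\tilde\sigma=e^{-i\beta\sigma_y/2}\sigma_ze^{i\beta\sigma_y/2}=\sigma_z+\Sigma(k)$, where $\Sigma$ is a convergent power series with $\Sigma(0)=0$ that depends only on $\tau$. Then
\begin{equation}\label{gphi}
g_\phi=\frac i2\tr\big(\tilde\sigma\,e^{-i\phi_n\tilde\sigma}e^{-ik\sigma_x}\cdots e^{-i\phi_1\tilde\sigma}e^{-ik\sigma_x}e^{-i\phi_0\tilde\sigma}\big).
\end{equation}
If $\Sigma$ is replaced by $0$, this expression vanishes at $\phi=0$, and its linear part in $\phi$ is
\[
\mathcal L\phi=\sum_{j=0}^n\phi_j\cos((n-2j)k).
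\]

\emph{Step 2: the linear problem.} For a power series $g=\sum_lg_lk^l$ and a complex polynomial $Q$ of degree less than $m$, set $\langle g,Q\rangle=\sum_lg_l(-i)^lQ^{(l)}(0)$. Define
\[
\|g\|_*=\sup\big\{|\langle g,Q\rangle|\ \big|\ \deg Q<m,\ |Q|\le1\text{ on }[-n,n]\big\}.
\]
This is a norm on power series modulo $k^m$. Since $\langle k^le^{ijk},Q\rangle=(-i)^lQ^{(l)}(j)$, Markov's inequality $\max_{[-n,n]}|Q'|\le\lambda\max_{[-n,n]}|Q|$ gives
\begin{equation}\label{markov}
\|k^le^{ijk}\|_*\le\lambda^l\qquad(l\ge0,\ |j|\le n).
\end{equation}
For $\lambda\le1/2$ it also gives $\max_{[-n,n]}|Q|\le2\max_{0\le j\le n}|Q(n-2j)|$. By the Hahn--Banach theorem, every $g$ is then equal, modulo $k^m$, to a sum $\sum_jc_je^{i(n-2j)k}$ with $\sum_j|c_j|\le2\|g\|_*$. If $g$ is real and even, we take even parts and then real parts, and obtain $\chi\in\R^{n+1}$ such that
\begin{equation}\label{inverse}
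\mathcal L\chi=g \pmod{k^m},\qquad|\chi|_1\le2\|g\|_*.
\end{equation}

\emph{Step 3: the nonlinear problem.} Consider the Banach algebra of formal sums $\sum c_{lj}k^le^{ijk}$, where $k$ and $e^{ik}$ are treated as independent variables, with the norm $\sum|c_{lj}|\lambda^l$. Write matrices over this algebra in the eigenbasis of $\sigma_x$, and give them the maximum column sum norm. Then $e^{-ik\sigma_x}$ and $\sigma_z$ have norm $1$, while $\Sigma$ has norm $\mu\le C\lambda$ for small $\lambda$.

Expanding \eqref{gphi}, we see that the power series in $\phi$ of $\mathcal R(\phi)=g_\phi-\mathcal L\phi$ is majorized, term by term, by
\[
(1+\mu)\,e^{(1+\mu)|\phi|_1}-1-|\phi|_1.
\]
Only frequencies $|j|\le n$ occur in it. Hence \eqref{markov} yields, for $|\phi|_1,|\phi'|_1\le1$,
\[
\|g_0\|_*\le C\lambda,\qquad\|\mathcal R(\phi)-\mathcal R(\phi')\|_*\le C(\lambda+|\phi|_1+|\phi'|_1)\,|\phi-\phi'|_1.
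\]
Start from $\phi^0=0$ and set $\phi^{l+1}=\phi^l+\chi^l$, where $\chi^l$ solves \eqref{inverse} with $g=-g_{\phi^l}$. Then $g_{\phi^{l+1}}=\mathcal R(\phi^{l+1})-\mathcal R(\phi^l)$ modulo $k^m$. If $\lambda_0$ is small, induction gives $\|g_{\phi^l}\|_*\le2^{-l}\|g_0\|_*$ and $|\phi^l|_1\le4\|g_0\|_*$. The sequence $(\phi^l)$ converges to the required $\phi$.
\end{proof}

\subsection{Averaging of products of matrices}

The next estimate relies on the interpolation of a near-identity map by a flow with an exponentially small error, an idea due to Neishtadt \cite{Nei}.

\begin{prop}\label{averaging}
Let $D\subset\C$ be a simply connected domain, invariant under translation by $2\pi$ and containing the line $\im\theta=y_0$. Let $H$ be a holomorphic, $2\pi$-periodic, traceless $2\times2$ matrix function on $D$, with eigenvalues $\pm\Omega$. Assume that a piecewise $C^1$ path $\Gamma$ in $D$ joins some $\theta_0$ to $\theta_0+2\pi$ and satisfies
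\begin{equation}\label{path}
\int_\Gamma|\im(\Omega\,d\theta)|<\kappa.
\end{equation}
Then there exist $\iota,C>0$ and a $2\pi$-periodic open set $\mathcal O$, containing the line and relatively compact in $D$ modulo $2\pi$, with the following property. Let $0<w\le\iota$, let $N$ be a positive integer with $h=\pi/N\le\iota$, and let $B$ be holomorphic and $2\pi$-periodic on $\mathcal O$, with $\|B-\Id+iwH\|\le\iota w$. Then
\[
\big|\tr\big(B(\theta+(2N-1)h)\cdots B(\theta+h)B(\theta)\big)\big|\le Ce^{\kappa w/h}\qquad\text{for }\im\theta=y_0.
\]
\end{prop}
\begin{proof}
Since $D$ is simply connected, the line and $\Gamma$ define freely homotopic loops in $D/2\pi\Z$. Let $\mathcal O_t$ be the $t$-neighborhood of the image of a homotopy. Take $\mathcal O=\mathcal O_{3t}$, with $t>0$ small and fixed.

For a holomorphic periodic matrix function $K$, write the flow of $h\,d\Psi/d\theta=K\Psi$ from $\theta$ to $\theta+h$ as
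\[
\mathcal F(K)(\theta)=\Id+\int_0^1K(\theta+sh)\,ds+\mathcal Q(K)(\theta).
\]
By the Dyson series, on functions of size $O(w)$ the map $\mathcal Q$ is $O(w^2)$ and has Lipschitz constant $O(w)$. Set $K_0=B-\Id$, $\Delta_j=B-\mathcal F(K_j)$ and $K_{j+1}=K_j+\Delta_j$. Cauchy's estimate gives $\Delta_0=O(w^2+wh)$ on $\mathcal O_{2t}$. Moreover,
\[
\Delta_{j+1}=\Delta_j-\int_0^1\Delta_j(\cdot+sh)\,ds-\mathcal Q(K_{j+1})+\mathcal Q(K_j).
\]
If the neighborhood is shrunk by $4h$ at each step, Cauchy's estimate gives by induction
\[
\sup\|\Delta_{j+1}\|\le\big(\tfrac16+Cw\big)\sup\|\Delta_j\|\le\tfrac12\sup\|\Delta_j\|.
\]
After $\lfloor t/(4h)\rfloor$ steps we obtain a periodic function $K=-iw(H+O(\iota))$ on $\mathcal O_t$ such that $\mathcal F(K)=B+O(e^{-c_0N})$, where $c_0>0$ depends only on $t$.

The trace to be estimated thus differs by at most $CNe^{CNw-c_0N}\le C$ from the trace of the monodromy of $h\,d\Psi/d\theta=K\Psi$ along the line, provided $\iota$ is small. By homotopy, the latter trace can be computed along $\Gamma$, where the equation reads
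\[
\frac{d\Psi}{ds}=\frac wh\big(X(s)+O(\iota)\big)\Psi,\qquad X(s)=-iH(\Gamma(s))\Gamma'(s).
\]
The largest real part of an eigenvalue of $X(s)$ is $\Lambda(s)=|\im(\Omega(\Gamma(s))\Gamma'(s))|$. Let $\kappa'>0$. For each $s$, a rescaled triangularizing basis gives a Hermitian product in which $\re\langle X(s)x,x\rangle<(\Lambda(s)+\kappa')\langle x,x\rangle$ for $x\ne0$. This inequality persists for nearby $s$ in the same smooth piece, and under small perturbations of $X$. We can therefore cut $\Gamma$ into finitely many arcs and use one such product on each. Passing from one product to the next costs a constant factor. For $\kappa'$ and then $\iota$ small, Gronwall's lemma and \eqref{path} bound the monodromy by $Ce^{\kappa w/h}$.
\end{proof}

\section{Control of two-level systems}

We first deduce Theorems~\ref{lower} and~\ref{sharp} from the results above.

\begin{proof}[Proof of Theorem~\ref{lower}]
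The function $f(z)=\Psi_u(z)_{11}$ is entire, and it is even because $\Psi_u(-z)=\sigma_z\Psi_u(z)\sigma_z$. Moreover, $|f(0)|=1$ and $|f(z)|\le e^{|\im z|\,\|u\|_1}$. Proposition~\ref{twoconstants} with $A=\|u\|_1$, $\beta=0$ and $L\to\infty$ gives (i).

For (ii), let $|u|\le M$ and $M|z|\le1$. Cut $[0,T]$ into $\lceil2T/\pi\rceil$ intervals of length at most $\pi/2$. In the rotating frame $Z(-t)\psi$, the flow on such an interval $I$ is $e^{-izH_I}+O(M^2|z|^2)$, where $H_I=\int_Iu(t)Z(-t)\sigma_xZ(t)\,dt$ is Hermitian. We have
\[
\|H_I\|=\Big|\int_Iu(t)e^{2it}dt\Big|\le M\max_{\phi\in\R}\int_0^{\pi/2}|\cos(2t+\phi)|\,dt=M.
\]
Hence $\log|f(z)|\le A(|\im z|+CM|z|^2)$ with $A=M\lceil2T/\pi\rceil$. We conclude by Proposition~\ref{twoconstants} with $L=M^{-1/3}$ and $\beta=CM^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
For (i), apply Proposition~\ref{polynomial} with $A=\gamma^{-1}\log(1/\eta)$, and then Proposition~\ref{qsp} with $X=e^{-is\delta\sigma_x}$. As $\tau\to0$ we have $W(\tau,M\delta)=e^{-i\tau M\delta\sigma_x}+O(\tau^2)$. Thus $W(s/(nM),M\delta)^n\to X$ as $n\to\infty$, uniformly on $[a,b]$. Replace each $X$ by this product, with $n$ large. Lemma~\ref{realize} gives a control with $\err(u)\le\eta$ and $\|u\|_1=ds\le A+C\log A$.

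For (ii), by Theorem~\ref{lower} we only need an upper bound on $\Err$. Fix $\kappa>0$. Fix $A$, $s$, $P$ and $d$ as in Proposition~\ref{polynomial}, with $A$ so large that $ds\le(1+\kappa)A$. Fix $\tau\in(0,\pi/2)$ such that $(1+\kappa)\sin\tau\ge1$. For small $M$, apply Proposition~\ref{block} with
\[
n=\Big\lfloor\frac{s}{M\sin\tau}\Big\rfloor,\qquad m=\Big\lfloor\sqrt{n/\log n}\Big\rfloor,
\]
and set $V=V_\phi(M\delta)$. Since $|\phi|_1\to0$, \eqref{firstorder} shows that $V\to e^{-is\delta\sigma_x}$ uniformly on $[a,b]$. Moreover,
\[
|\im V_{11}|\le(C/m)^m\le\eta_n:=e^{-c_0\sqrt{n\log n}}
\]
for some $c_0>0$. Removing the $\sigma_z$ component of $V$ and normalizing, we get $X\in SU(2)$ with $X_{11}\in\R$ and $\|V-X\|\le C\eta_n$. By continuity of $P$, we have $|P(X_{11})|\le e^{-\gamma A}$ on $[a,b]$ when $M$ is small.

Let $j$ be odd. Apply Proposition~\ref{qsp} to $P^j$, and replace each of the $jd$ factors $X$ by $V$. Lemma~\ref{realize} gives a control bounded by $M$ such that
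\[
\err(u)\le e^{-j\gamma A}+Cjd\,\eta_n.
\]
For small $M$, its duration is at most $jd(\frac\pi2n+C)\le j(1+\kappa)^3\frac{\pi A}{2M}$. Take the largest odd $j$ for which the last quantity is at most $T$. Then $jA=\frac2\pi(1+\kappa)^{-3}MT+O(1)$. The hypothesis $M^3T^2=O(1)$ gives $j=O(\sqrt n)$, so the second term of the error is negligible compared with the first. Since $MT\to\infty$ and $\kappa$ is arbitrary, the result follows.
\end{proof}

\subsection{A chirped control strategy at fixed amplitude}

Fix $\tau_*\in(0,\pi/2)$ and $\rho\in(0,1)$. Given $M>0$ and an integer $N\ge2$, set $h=\pi/N$, $w=Ma\sin^2\tau_*$, and
\[
\tau(\theta)=\frac{\tau_*\sin\theta}{\sqrt{\sin^2\theta+\rho^2}},\qquad
\phi(\theta)=\arctan(\tanh w\,\cot\theta),\qquad W_\theta=W(\tau(\theta),M\delta).
\]
Our control is the one which Lemma~\ref{realize} associates with
\begin{equation}\label{pulse}
V=W_{\pi-h/2}\,Z(\phi(\pi-h))\cdots W_{3h/2}\,Z(\phi(h))\,W_{h/2}.
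\end{equation}
Since $|\phi(\theta)|=|\phi(\pi-\theta)|\le C\sqrt{w/\theta}$ on $(0,\pi/2]$, its duration is at most
\begin{equation}\label{duration}
\frac\pi2N(1+C\sqrt w).
\end{equation}

The phases $\phi(jh)$ are those of the Chebyshev sequences of \cite{YLC}. They sweep the carrier frequency through the resonance. The lengths $\tau(\theta)$ of the bangs are odd about both endpoints, so that the pulse, continued beyond an endpoint, undoes itself exactly, counter-rotating terms included. A similar reflection underlies Uhrig's dynamical decoupling \cite{Uhr,YL}. We use it to express the error through the trace of a periodic product, in the spirit of Chambers' relation \cite{Cha}.

The function $\tau$ is odd, $2\pi$-periodic and holomorphic outside the cuts $\{j\pi+iy\mid j\in\Z,\ |\sinh y|\ge\rho\}$. Let $D$ be the upper half-plane without these cuts. It is simply connected. Fix $y_0>0$ with $\sinh y_0<\rho$, and define
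\begin{align*}
B(\theta)&=W_{\theta+h/2}\,\big(\cosh w\,\Id-i\sinh w\,\cot\theta\,\sigma_z\big),\\
\mathcal T(\theta)&=\tr\big(B(\theta+(2N-1)h)\cdots B(\theta+h)B(\theta)\big).
\end{align*}

\begin{lem}\label{trace}
If $w\le y_0$ and $Ny_0\ge1$, then, for every $\delta\in\R$,
\[
2|V_{11}|^2\sinh^2(Nw)\le3+\sup_{\im\theta=y_0}|\mathcal T(\theta)|.
\]
\end{lem}
\begin{proof}
The function $\mathcal T$ is $h$-periodic, by cyclicity of the trace. The identity $\prod_{j=0}^{N-1}\sin(\theta+jh)=2^{1-N}\sin N\theta$ shows that $\sin^2(N\theta)\,\mathcal T(\theta)$ is holomorphic in a neighborhood of the strip $|\im\theta|\le y_0$. For real $\theta$, set
\[
Y(\theta)=\frac{\cosh w\,\sin\theta\,\Id-i\sinh w\,\cos\theta\,\sigma_z}{|\sin(\theta+iw)|}\in SU(2).
\]
Let $\Pi(\theta)$ be the product defining $\mathcal T(\theta)$, with each factor $B(\theta')$ replaced by $W_{\theta'+h/2}Y(\theta')$. Then $\Phi=(-1)^N\tr\Pi$ is $h$-periodic and takes values in $[-2,2]$. The same product identity, applied at $\theta$ and at $\theta+iw$, gives
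\begin{equation}\label{normalized}
\sin^2(N\theta)\,\mathcal T(\theta)=(\sin^2N\theta+\sinh^2Nw)\,\Phi(\theta),\qquad\theta\in\R.
\end{equation}

We have $W_{-\theta}=W_\theta^{-1}$, $W_0=W_\pi=\Id$ and $Y(-\theta)=-Y(\theta)^{-1}$. In $\Pi(-\pi+h/2)$ the factors therefore cancel in pairs from the middle outwards, leaving $(-1)^N\Id$. We also have $Y=Z(\phi)$ on $(0,\pi)$, $Y(0)=-i\sigma_z$ and $Y(-\pi)=i\sigma_z$. It follows that $\Pi(-\pi)=(-1)^{N-1}V\sigma_zV^{-1}\sigma_z$. Hence
\begin{equation}\label{values}
\Phi(h/2)=2,\qquad\Phi(0)=2-4|V_{11}|^2.
\end{equation}

Consider the $h$-periodic function
\[
J(\theta)=\frac{2(\sin^2N\theta+\sinh^2Nw)-\sin^2(N\theta)\,\mathcal T(\theta)}{\cos^2N\theta}.
\]
By \eqref{normalized} and \eqref{values}, its numerator is nonnegative on $\R$ and vanishes on $h/2+h\Z$. These zeros are thus at least double, and $J$ is holomorphic in the strip. It is real on $\R$, and $J(0)=4|V_{11}|^2\sinh^2Nw$. On the line $\im\theta=y_0$ we have $|\cos N\theta|\ge\sinh Nw$ and $|\tan N\theta|^2\le\coth^2(1)\le2$, so that $|J|\le6+2|\mathcal T|$. Reflection and the maximum principle conclude the proof.
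\end{proof}

By \eqref{firstorder}, as $w,h\to0$ we have
\begin{equation}\label{expansion}
B(\theta)=\Id-iwH_r(\theta)+O(w^2+wh),\qquad H_r(\theta)=\cot\theta\,\sigma_z+r\,v(\theta)\,\sigma_x,
\end{equation}
uniformly for $\theta$ in compact subsets of $D$ and $\delta\in[a,b]$. Here $v(\theta)=\sin\tau(\theta)/\sin\tau_*$, and $r=\delta/(a\sin\tau_*)$ ranges over a compact interval $I\subset(1,\infty)$.

\begin{lem}\label{contour}
For every $\kappa\in(0,1)$ there exists $\rho\in(0,1)$ such that, for every $r\in I$, the matrix $H_r$ admits a path $\Gamma$ in $D$ as in Proposition~\ref{averaging}.
\end{lem}
\begin{proof}
The eigenvalues of $H_r$ are $\pm\Omega$, where $\Omega^2=\cot^2\theta+r^2v^2$ is $\pi$-periodic. By compactness of $I$, it is enough to treat all $(\rho,r)$ close to $(0,\bar r)$, for a fixed $\bar r>1$.

In the strip $0<\re\theta<\pi$, the function $\cot\theta$ takes no purely imaginary value of modulus at least $1$. Thus $\Omega_0=\sqrt{\cot^2\theta+\bar r^2}$ is holomorphic there, with positive real part. Set $\Theta(\theta)=\int_{\pi/2}^\theta\Omega_0$. For $x\in(0,\pi)$, the function $y\mapsto\im\Theta(x+iy)$ vanishes at $0$. Its derivative $\re\Omega_0$ is positive and tends to $\sqrt{\bar r^2-1}$ as $y\to\infty$. Consequently, with $\sigma=\pi/2-\kappa/8$, the level set $\Gamma_0=\{\im\Theta=\sigma\}$ is a smooth graph over $(0,\pi)$ contained in $D$. It is symmetric about $\re\theta=\pi/2$.

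Near $0$, the function $\Theta(\theta)-\log\theta$ extends holomorphically and is real on $\R$. Hence $e^\Theta$ is a conformal coordinate at $0$ with positive derivative. It follows that $\Gamma_0$ ends at $0$ as an analytic arc tangent to the ray $\arg\theta=\sigma$, and symmetrically at $\pi$.

In particular, $\Gamma_0$ has finite length and $\sup_{\Gamma_0}|\arg\sin\theta|<\pi/2$. On $\Gamma_0$, the function $v$ is therefore bounded uniformly in $\rho$, and it tends pointwise to $1$ as $\rho\to0$. The form $\Omega_0\,d\theta$ is real along $\Gamma_0$, and $\min_\pm|\Omega\pm\Omega_0|\le|\Omega^2-\Omega_0^2|^{1/2}$. By dominated convergence,
\[
\int_{\Gamma_0}|\im(\Omega\,d\theta)|\le\int_{\Gamma_0}|r^2v^2-\bar r^2|^{1/2}\,|d\theta|<\frac\kappa8
\]
for $(\rho,r)$ close to $(0,\bar r)$.

Fix such a pair. Follow the arcs $\Gamma_0+j\pi$, passing above each point of $\pi\Z$ along a small circular arc. Since $|\theta\,\Omega(\theta)|\to1$ as $\theta\to0$, each circular arc contributes at most $\pi-2\sigma+o(1)=\kappa/4+o(1)$ as its radius tends to $0$. Over a period $2\pi$ the total is at most $3\kappa/4+o(1)$, which proves \eqref{path}.
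\end{proof}

\begin{proof}[Proof of Theorem~\ref{chirp}]
Fix $\tau_*$ such that $\sin^2\tau_*\ge1-\kappa/4$, then $\rho$ as in Lemma~\ref{contour}, and then $y_0$. For each $r'\in I$, apply Proposition~\ref{averaging} to $H_{r'}$. By \eqref{expansion}, its hypothesis on $B$ holds when $w$, $h$ and $|r-r'|$ are small. Covering $I$ by finitely many neighborhoods, we find $M_0$, $N_0$ and $C$ such that
\[
\sup_{\im\theta=y_0}|\mathcal T(\theta)|\le Ce^{\kappa Nw/\pi}\qquad(M\le M_0,\ N\ge N_0,\ \delta\in[a,b]).
\]
We may assume that $N_0y_0\ge1$ and that $w\le y_0$ for $M\le M_0$. Lemma~\ref{trace} and the bound $|V_{11}|\le1$ then give
\[
\max_{\delta\in[a,b]}|V_{11}|\le Ce^{-(1-\kappa/2)Nw}.
\]
Given $T$, let $N$ be the largest integer for which \eqref{duration} is at most $T$. After reducing $M_0$, we have $N\ge(1-\kappa/4)\frac2\pi T-1$. Since $w\ge(1-\kappa/4)Ma$, the theorem follows when $N\ge N_0$. When $N<N_0$, the product $MT$ is bounded, and it suffices to increase $C$.
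\end{proof}

\subsection{Robustness with respect to large amplitude inhomogeneities}

The pulse of \cite{ABS} does not depend on $b$. We end by determining the best rate for families with this property.

\begin{proof}[Proof of Corollary~\ref{cascade}]
We have $M_\epsilon\to0$, $M_\epsilon T_\epsilon=1/\epsilon$ and $M_\epsilon^3T_\epsilon^2=\epsilon^{\alpha-2}$. Thus (i) follows from Theorems~\ref{lower}(ii), \ref{sharp}(ii) and~\ref{chirp}.

By (i), there exist numbers $\epsilon_j$ decreasing to $0$ with the following property. For every $\epsilon\le\epsilon_j$, some control on $[0,T_\epsilon]$ bounded by $M_\epsilon$ has an error at most $\exp(-(2a/\pi-1/j)/\epsilon)$ on $[a,a+j]$. Taking this control as $u_\epsilon$ for $\epsilon\in(\epsilon_{j+1},\epsilon_j]$ gives the family in (ii). Conversely, by (i), a rate that is valid for every $b$ is at most $2\gamma(a,b)/\pi$ for every $b$. By \eqref{wide}, this quantity tends to $2a/\pi$ as $b\to\infty$.
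\end{proof}

\end{document}
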